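# Predictability Without Forecasts: Sharp Limits to Measuring $R^2$ Using Many Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the population $R^2$ of a forecasting regression can be estimated when the $N$ predictors outnumber the $T$ observations and have unknown covariance. Suppose the target and its proxies, $L$ series in all, load on $K$ relevant factors of strengths $\lambda_1<\dots<\lambda_K$, while irrelevant factors and noise set a detection floor $b$. For proxies in general position the optimal error is of order $T^{-1/2}\prod_k(1+b/\lambda_k)^2$, capped at one, where $k$ runs over $1,L+1,2L+1,\dots$. A closed-form estimator attains this rate. Predictability can therefore be measured in samples too short for any forecast to beat the mean, and theory proxies lower the exponent in the required sample size. If the number of relevant factors is unrestricted, $\sqrt T$ estimation is impossible whenever $N/T$ has a limit above one. We find the exact minimax exponent in that case, and the exact limiting minimax error when $N$ grows like a higher power of $T$. The results are for independent Gaussian observations.

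JEL codes: C13, C38, C53
Key words: predictability, weak factors, proxies, partial least squares, minimax rate

## 1 Introduction

Economists who forecast with a large panel often care about the share of the target's variance that the panel would predict if their joint distribution were known. For stock returns, this population $R^2$ measures how much expected returns move, which is the motive for the asset pricing application of Kelly and Pruitt (2015). With more predictors than observations, in-sample fit tends to overstate it and out-of-sample fit to understate it.

Can it be measured when no good forecast is available? Kelly and Pruitt's three-pass regression filter (3PRF) rests on two ideas. Only the factors *relevant* to the target should have to be counted, and *proxies* suggested by economic theory should help to find them. In their strong-factor asymptotics neither idea changes the limit, since principal components, automatic proxies and theory proxies all give consistent forecasts. When factors are weak enough, factor extraction breaks down (Onatski (2012), Giglio, Xiu and Zhang (2023)). We show that the two ideas then determine how well predictability can be measured.

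The paper makes three contributions. The first is the optimal rate for estimating $R^2$ with a fixed number of relevant factors. Their strengths may be of different orders, and the panel may be dominated by pervasive irrelevant factors. With the target as the only proxy, each relevant factor multiplies the parametric error $T^{-1/2}$ by $(1+b/\lambda_k)^2$. With $L$ proxies, only every $L$-th factor does so, counting from the weakest.

The second is a sharp value for theory proxies. Suppose the noise is white and all relevant factors have strength of order $\lambda$. Put $D=N/\lambda^2$ and $m=\lceil K/L\rceil$. Then predictability can be measured exactly when $T\gg D^{2m/(2m+1)}$, although no forecast can exploit it when $T\ll D$.

The third is to find what is lost when the number of relevant factors is not restricted. Even if the covariance matrix is nearly spherical, the $\sqrt T$ rate is lost as soon as $N/T\to c>1$. The minimax error is $T^{-h/2+o(1)}$, where $h<1$ is a harmonic measure. When $N$ grows like a higher power of $T$, the minimax error converges to an explicit step function of that power.

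Several earlier papers study the unrestricted problem. Dicker (2014) estimates explained variance when the predictor covariance is known or estimable. For unknown covariance, Verzelen and Gassiat (2018) match moments to show that consistency fails over a class of well-conditioned matrices when $N\ge T^{1+\varsigma}$. Kong and Valiant (2018) combine unbiased moment estimates with polynomial approximation to reach any fixed accuracy with $T=o(N)$. The upper bound in our Theorem 4 is essentially theirs. Hong, Li and Pan (2026) give consistent estimators for $N>T$, and Chen, Kelly and Malamud (2025) bound the population $R^2$ from below by correcting out-of-sample fit. To our knowledge, the rate under factor structure, the exponent in the proportional regime and the exact lower bound in the polynomial regime are new.

Section 2 defines the estimator and establishes its rate. Section 3 treats an unrestricted number of relevant factors, and Section 4 relates the estimator to the 3PRF. The appendix contains the proofs.

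## 2 Measuring Predictability

### 2.1 The Estimator

Stack the predictors $x_t$ in the $T\times N$ matrix $X$. Let $z_t\in\mathbb R^L$ have the target $y_{t+1}$ as its first entry and any theory proxies as its other entries, and stack these in $Z$. Normalize $\operatorname{Var}(z_t)=I$. Write $\Sigma=\operatorname{Var}(x_t)$, $\Gamma=\operatorname{Cov}(x_t,z_t)$ and $\gamma=\Gamma e_1$. The object of interest is
$$R^2=\gamma'\Sigma^{-1}\gamma .$$

The estimator uses an integer $m\ge1$, a scale $b>0$ and a penalty $\epsilon>0$. Let $G=XX'$ and let $\ell$ be its smallest eigenvalue.

1. For $i=0,\dots,2m$, put $s_i=4^{i+3}$ and compute
$$P_i=(G-\ell I+s_iTb\,I)^{-1},\qquad \kappa_i=1/\operatorname{tr}P_i,\qquad \hat M_i=\kappa_iZ'P_iZ .$$
2. Form the matrix $\hat H$ with $L\times L$ blocks
$$\hat H_{jk}=\sum_{i=0}^{2m}\Big(-\frac{\kappa_i}{b}\Big)^{j+k}\Big(\prod_{l\ne i}\frac{\kappa_l}{\kappa_l-\kappa_i}\Big)\hat M_i,\qquad j,k=0,\dots,m .$$
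3. Minimizing over $q=(q_0',\dots,q_m')'$ with $q_0=e_1$, set
$$\hat R^2=1-\min_q\;q'(\hat H+\epsilon I)q . \tag{1}$$

The minimum is an entry of a Schur complement, so (1) has a closed form. If $\hat H+\epsilon I$ is not positive definite, set $\hat R^2=0$. The constants $s_i$ are chosen for convenience in the proof. If $\operatorname{Var}(z_t)$ is unknown, one can standardize $Z$ by Gram–Schmidt, starting with the target. This changes $\hat M_i$ by $O_p(T^{-1/2})$, which the proof absorbs.

### 2.2 Assumptions

Throughout, $T\to\infty$ while $K$, $L$ and a constant $\delta\in(0,1)$ stay fixed. The dimension $N$ and the eigenvalues of $\Sigma$ may vary with $T$.

**Assumption 1 (Sampling).** *The vectors $(x_t,z_t)$ are independent draws from a centered, nondegenerate normal distribution.*

**Assumption 2 (Relevant Factors).** *$\Sigma$ has orthonormal eigenvectors $v_1,\dots,v_K$, with eigenvalues $\lambda_1\le\dots\le\lambda_K$, such that $\Gamma=\sum_k\sqrt{\lambda_k}\,v_k\beta_k'$ for some $\beta_k\in\mathbb R^L$.*

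We call $\lambda_k$ the *strength* of the factor $f_{kt}=v_k'x_t/\sqrt{\lambda_k}$. The loadings $\beta_k'$ form the rows of a matrix $\beta$ with operator norm $\|\beta\|<1$, and $R^2=\sum_k\beta_{k1}^2$. The other eigenvalues of $\Sigma$ are denoted $\sigma_i$. They represent irrelevant factors and noise.

Assumption 2 is the relevant components model of Helland (1990) and Cook, Helland and Su (2013). It holds in Kelly and Pruitt's model when idiosyncratic errors are spherical and uncorrelated with the proxies, and the loadings on relevant and irrelevant factors are exactly orthogonal.

**Assumption 3 (General Position).** *The eigenvalues are nonrandom and $\lambda_{k+1}\ge(1+\delta)\lambda_k$. The matrix $\beta$ is drawn once from a fixed density on $\{\|\beta\|<1\}$, and Assumptions 1 and 2 hold given the draw.*

The density need not be known. Its role is to exclude coincidences, such as a proxy that merely repeats the target's loadings.

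**Assumption 4 (Noise Floor).** *Let $d(s)=\sum_i\sigma_i^2/(\sigma_i+s)^2$. Then*

1. $d(b)\le T/16$,
2. $d(\delta b)\ge(1+\delta)T$.

Part 1 holds for every spectrum once $b$ is large enough. Part 2, used only for the lower bound, says that $b$ is not needlessly large.

In our *leading example*, $N\ge2T$, at most $T/32$ irrelevant factors have arbitrarily large strengths, and the remaining $\sigma_i$ equal one. Both parts then hold with $b=6\sqrt{N/T}$ and $\delta$ small. This is the order of strength at which principal components begin to detect a factor.

### 2.3 Consistency and Rate

Define
$$\rho=\frac1{\sqrt T}\prod_{i=0}^{\lceil K/L\rceil-1}\Big(1+\frac{b}{\lambda_{iL+1}}\Big)^2 . \tag{2}$$

**Theorem 1.** *Let Assumptions 1, 2 and 4.1 hold, and fix $m$ and $\alpha>0$. There is $C_0=C_0(K,L,m,\alpha)$ such that, with $\epsilon=C_0/\sqrt T$ and $T$ large:*

*(i) $\hat R^2\le R^2$ with probability at least $1-\alpha$.*

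*(ii) If $m\ge\lceil K/L\rceil$ and Assumption 3 holds, then $0\le R^2-\hat R^2\le C\rho$ with probability at least $1-2\alpha$. The constant $C$ depends only on $K,L,m,\alpha,\delta$ and the density of $\beta$.*

*For $L=1$, part (ii) holds without Assumption 3, with $C=2C_0$.*

Thus $\hat R^2$ is a lower confidence bound even if $m$ is too small, and a fixed $m$ that is too large does not affect the rate. Irrelevant factors enter only through $b$.

### 2.4 Optimality

A model is *uniformly oriented* if its predictors are multiplied by one unobserved, uniformly distributed orthogonal matrix. This leaves $R^2$ unchanged. A lower bound under uniform orientation applies to every estimator at its least favorable orientation.

**Theorem 2.** *Let Assumptions 1–4 hold, and let each $\lambda_k/b$ converge in $[0,\infty]$. For any sequence $\tau\in(0,1]$ there are two Gaussian models, constructed from $\beta$, with the following properties.*

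*(i) Both have $K$ relevant factors and the same $\Gamma$. The first has the given strengths and loadings. The strengths of the second differ by factors $1+O_p(\tau)$. In each, at most $3K$ of the $\sigma_i$ are replaced, by values that are $o_p(b)$.*

*(ii) Their values of $R^2$ differ by $\Delta$, where $\Delta/\tau$ and $\tau/\Delta$ are $O_p(1)$.*

*(iii) Under uniform orientation, the total variation distance between their distributions of $(X,Z)$ is $O_p(\tau/\rho)+o_p(1)$.*

*Stochastic orders here refer to the draw of $\beta$.*

The convergence condition always holds along subsequences. Take $\tau$ to be a small multiple of $\min(1,\rho)$. An econometrician who is told that one of the two models is true can then do little better than guess which. So $\min(1,\rho)$ is the optimal rate locally, at generic loadings and at every spectrum that satisfies the assumptions.

### 2.5 The Value of Proxies

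The next result follows by substituting into (2).

**Corollary 1.** *In the leading example, let Assumptions 1–3 hold with all strengths of order $\lambda\ge1$. Put $D=N/\lambda^2$ and $m=\lceil K/L\rceil$. The optimal rate, in the sense of Theorems 1 and 2, is*
$$\min\{1,\;T^{-1/2}(1+D/T)^m\}.$$
*It tends to zero if and only if $T/D^{2m/(2m+1)}\to\infty$.*

With three relevant factors, the target alone requires $T\gg D^{6/7}$. One theory proxy lowers this to $D^{4/5}$, and two lower it to $D^{2/3}$. Further proxies leave the exponent unchanged. All of these sample sizes lie below the one needed for forecasting.

**Proposition 1.** *Let Assumptions 1 and 2 hold, with at least $N/2$ of the $\sigma_i$ equal to one. Suppose $T(1+\lambda_K^2)/N\to0$. Under uniform orientation, every forecast of $y_{T+2}$ based on $(X,Z,x_{T+1})$ has mean squared error at least $1-o(1)$.*

For $D^{2m/(2m+1)}\ll T\ll D$, therefore, no method has a positive limiting out-of-sample $R^2$, and yet the population $R^2$ is consistently estimable.

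## 3 Unrestricted Relevant Factors

We now drop Assumptions 2–4 and take $L=1$. For fixed $a\in(0,1)$, define
$$\mathcal R_a(N,T)=\inf_{\tilde R^2}\ \sup\ \mathbb E|\tilde R^2-R^2| .$$
The infimum is over all estimators. The supremum is over all models satisfying Assumption 1 with $aI\le\Sigma\le I$.

**Theorem 3.** *Let $N/T\to c\in(1,\infty)$. Let $h$ be the probability that Brownian motion in the complex plane, started at $0$, reaches the circle $|\zeta-1|=\sqrt c$ before it reaches the segment $[a,1]$. Then $0<h<1$ and*
$$\mathcal R_a(N,T)=T^{-h/2+o(1)} .$$

For $c<1$ the usual adjusted $R^2$ is $\sqrt T$-consistent. For $c>1$, Theorem 1 retains that rate in this class whenever the number of relevant factors is bounded. Theorem 3 shows that without a restriction the rate is lost for every $c>1$ and every $a<1$.

Let $\mathcal C_k$ be the Chebyshev polynomial of the first kind of degree $k$.

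**Theorem 4.** *Fix an integer $k\ge0$. If $T^{k+1}/N^k\to\infty$ and $T^{k+2}/N^{k+1}\to0$, then*
$$\mathcal R_a(N,T)\to\frac{1}{1+\mathcal C_k\big(\frac{1+a}{1-a}\big)} .$$

The limiting error is $1/2$ when $T\ll N^{1/2}$ and $(1-a)/2$ when $N^{1/2}\ll T\ll N^{2/3}$. It drops again at $N^{2/3},N^{3/4},\dots$ and is constant between these thresholds.

## 4 Related Procedures

The 3PRF builds its weights by alternating time series and cross section regressions. In population, and without constants, $m$ rounds started from all $L$ proxies generate the columns of $\Gamma,\Sigma\Gamma,\dots,\Sigma^{m-1}\Gamma$. For $L=1$ this is Helland's (1990) description of partial least squares.

Identify a vector $q$ in (1) with the polynomial $q(\lambda)=\sum_jq_j(\lambda/b)^j$. The forecast with weights $-\sum_{j\ge1}b^{-j}\Sigma^{j-1}\Gamma q_j$ has mean squared error
$$1-R^2+\sum_k\big(\beta_k'q(\lambda_k)\big)^2 .$$
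Equation (A5) below shows that $q'\hat Hq$ estimates this quantity, up to positive weights on the terms of the sum. So (1) estimates the fit of the population filter without estimating its $N$ weights.

Each round supplies $L$ free coefficients and can remove $L$ terms of the sum. The weakest factor in each group determines how large the coefficients must be. This is the source of formula (2).

## 5 Conclusion

When factors are too weak to forecast with, the number of relevant factors and the number of proxies determine how well predictability can be measured. Bounding the first restores $\sqrt T$ estimation when $N$ is proportional to $T$. Raising the second lowers the required sample size by a power of the effective dimension $D$.

The analysis assumes independent Gaussian observations, and estimator (1) needs an upper bound on the noise floor. Serial dependence, a data-driven choice of $b$, and a fast implementation of the estimator behind Theorem 3 are not addressed here.

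## A Appendix

### A.1 Overview

The main new tool is Lemma 2, which gives the lower bounds in Theorems 2–4. It rests on the variance bound in Lemma 1, applied across predictors. The same bound applied across dates gives Lemma 5, which is why the upper and lower bounds meet.

Several ingredients are borrowed. Moment matching for this problem is due to Verzelen and Gassiat (2018). The statistics in Lemma 5 are symmetrized versions of those in Kong and Valiant (2018). Equation (A4) is a finite-rank version of a familiar resolvent approximation (Rubio and Mestre (2011)). Lemma 4 follows the duality of Donoho and Liu (1991) and the use of complex analysis in Polyanskiy, Suresh and Wu (2017).

Primes denote transposes without conjugation, and TV denotes total variation distance. Under uniform orientation, the law of $X$ given $(XX',Z)$ does not depend on the model. It therefore suffices to compare laws of $(XX',Z)$. We also use Le Cam's inequality: if two models have $R^2$ values $\Delta$ apart, every estimator has mean absolute error at least $\Delta(1-\mathrm{TV})/2$ in one of them.

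### A.2 Auxiliary Lemmas

**Lemma 1.** *Let $\xi_i$ be independent $\mathcal N(0,I_p)$ and $W_i=\xi_i\xi_i'-I$. Let $u,v\in\mathbb C^p$, and let $E$ be a complex matrix with $\|E\|\le1$. For a tuple $\mathbf i$ of $l$ distinct indices, put $h_{\mathbf i}=u'W_{i_1}EW_{i_2}\cdots EW_{i_l}v$. For any coefficients $c_{\mathbf i}$,*
$$\mathbb E\Big|\sum_{\mathbf i}c_{\mathbf i}h_{\mathbf i}\Big|^2\le2l(p+2l)^{l-1}|u|^2|v|^2\sum_{\mathbf i}|c_{\mathbf i}|^2 .$$

*Proof.* Two terms are uncorrelated unless their tuples are permutations of each other. Since $2|c_{\mathbf i}c_{\mathbf j}|\le|c_{\mathbf i}|^2+|c_{\mathbf j}|^2$, it suffices to bound $\sum_{\mathbf j}|\mathbb Eh_{\mathbf i}\bar h_{\mathbf j}|$ for fixed $\mathbf i$.

Give each of the $l$ matrices $W$ two slots, one for each index. A *diagram* consists of an ordered pair of end slots and a pairing of the other $2l-2$ slots. The product $h_{\mathbf i}$ defines a diagram, with $u,v$ at the ends and $E$ on each pair.

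Expand using $\mathbb EW_{rs}W_{r's'}=\delta_{rr'}\delta_{ss'}+\delta_{rs'}\delta_{sr'}$. Each choice of $\mathbf j$ and of one term per matrix turns $\bar h_{\mathbf j}$ into a second diagram on the same slots. Different choices give different diagrams, since the choice can be recovered by following the path from its first end. Together the two diagrams form two open strands and some number $n$ of closed loops. The strands contribute at most $|u|^2|v|^2$, and each loop is a trace bounded by $p$.

Now pair the two ends within each diagram. This gives two perfect matchings whose union has at least $n+1$ cycles, and each perfect matching arises from $2l$ diagrams. With one matching fixed, the sum of $p^{\#\text{cycles}}$ over the other is $\mathbb E|\xi_1|^{2l}=p(p+2)\cdots(p+2l-2)$, by Wick's formula. Hence the sum of $p^n$ over diagrams is at most $2l(p+2l)^{l-1}$. □

A *block* is a pair $(A,B)$ with $\Omega=A-BB'$ positive definite. It describes predictors with variance $A$ and covariance $B$ with $z_t$. Define
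$$S(\zeta)=B'(A-\zeta I)^{-1}B,\qquad V(\zeta)=B'(\Omega-\zeta I)^{-1}B .$$
The block's $R^2$ is $S(0)_{11}$, and the Woodbury identity gives
$$I+V(\zeta)=(I-S(\zeta))^{-1}. \tag{A1}$$
Given blocks $(A_e,B_e)$, $e=0,1$, and positive numbers $\sigma_i$, define *model $e$* by
$$\Sigma=A_e\oplus\Omega_{1-e}\oplus\Omega_0\oplus\Omega_1\oplus\operatorname{diag}(\sigma_i),\qquad\Gamma=(B_e',0)'. \tag{A2}$$

**Lemma 2.** *Let $0\le\zeta_0\le r$, and let the eigenvalues of $\Omega_0$ and $\Omega_1$ lie in the disc $|\zeta-\zeta_0|<r$. Put $w_i=\sigma_i^2/(|\sigma_i-\zeta_0|+r)^2$, and suppose $n_*=\sum_iw_i\ge(1+\delta)T$. For $T\ge T_0(\delta)$, the laws of $(XX',Z)$ in models 0 and 1 satisfy*
$$\mathrm{TV}\le C\sqrt T\,\eta+CT^{-1}\operatorname{tr}\big(V_0(0)+V_1(0)\big),\qquad\eta=\max_{|\zeta-\zeta_0|=r}\|V_1(\zeta)-V_0(\zeta)\|,$$
*where $C$ depends only on $\delta$ and $L$.*

*Proof.* Condition on $Z$. In both models the conditional variance of $x_t$ consists of two copies of $\Omega_0\oplus\Omega_1$ and $\operatorname{diag}(\sigma_i)$. Diagonalize $\Omega_0\oplus\Omega_1$. Let $\omega_k$ be its eigenvalues and $\gamma_k'$ the corresponding rows of $B_0$ or $B_1$. Put $a_k=Z\gamma_k$. Below, $\pm$ is $+$ for $k$ in block 1 and $-$ for $k$ in block 0, so that $V_1-V_0=\sum_k\pm\gamma_k\gamma_k'/(\omega_k-\zeta)$.

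*Step 1: interpolation.* For $s\in[0,1]$, let $a_k(s)=\sqrt s\,a_k$ in block 1 and $\sqrt{1-s}\,a_k$ in block 0. With independent standard normal vectors in $\mathbb R^T$, define
$$G_s=\sum_k\big(a_k(s)+\sqrt{\omega_k}\,\xi_k^\circ\big)\big(a_k(s)+\sqrt{\omega_k}\,\xi_k^\circ\big)'+\sum_k\omega_k\tilde\xi_k\tilde\xi_k'+\sum_i\sigma_i\xi_i\xi_i' .$$
Then $G_e$ has the conditional law of $XX'$ in model $e$.

Let $\Theta$ be symmetric and purely imaginary, and put $\phi(\omega)=2\Theta(I-2\omega\Theta)^{-1}$. By Gaussian integration, $\chi_s=\mathbb Ee^{\operatorname{tr}\Theta G_s}$ equals $\exp\{\frac12\sum_ka_k(s)'\phi(\omega_k)a_k(s)\}$ times a factor free of $s$. Thus
$$\partial_s\chi_s=\tfrac12\chi_s\sum_k\pm\,a_k'\phi(\omega_k)a_k .$$

*Step 2: a score.* With $W=\xi\xi'-I$, we have the two identities
$$\mathbb E\big[We^{\sigma\xi'\Theta\xi}\big]=\sigma\phi(\sigma)\,\mathbb Ee^{\sigma\xi'\Theta\xi},\qquad\phi(\omega)=\phi(\sigma)+(\omega-\sigma)\phi(\sigma)\phi(\omega).$$
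Let $J=\lfloor\sqrt T\rfloor$, fix distinct $i_1,\dots,i_J$, and put $p_l(\omega)=\prod_{j\le l}(\omega-\sigma_{i_j})$. Iterating the second identity gives
$$\phi(\omega)=\sum_{l=1}^Jp_{l-1}(\omega)\,\phi(\sigma_{i_1})\cdots\phi(\sigma_{i_l})+p_J(\omega)\,\phi(\sigma_{i_1})\cdots\phi(\sigma_{i_J})\phi(\omega).$$
By the first identity and independence, $\partial_s\chi_s=\mathbb E[\mathcal S_{\mathbf i}e^{\operatorname{tr}\Theta G_s}]$, where
$$\mathcal S_{\mathbf i}=\frac12\sum_k\pm\bigg[\sum_{l=1}^Jp_{l-1}(\omega_k)\frac{a_k'W_{i_1}\cdots W_{i_l}a_k}{\sigma_{i_1}\cdots\sigma_{i_l}}+p_J(\omega_k)\frac{a_k'W_{i_1}\cdots W_{i_J}\tilde W_ka_k}{\sigma_{i_1}\cdots\sigma_{i_J}\,\omega_k}\bigg]. \tag{A3}$$
The same holds for any weighted average $\mathcal S$ of the $\mathcal S_{\mathbf i}$. By uniqueness of Fourier transforms, the laws of $G_1$ and $G_0$ differ by the signed measure $\int_0^1\mathbb E[\mathcal S\,1(G_s\in\cdot)]\,ds$. Their distance is therefore at most $(\mathbb E\mathcal S^2)^{1/2}$.

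*Step 3: averaging.* Average over indices drawn successively without replacement, with probabilities proportional to $w_i$. Since $\zeta_0\le r$, each $w_i\le1$. So a given initial $l$-tuple has probability at most $\prod_{j\le l}w_{i_j}/(n_*-J)^l$.

On the closed disc, $|\zeta-\sigma_i|\le\sigma_i/\sqrt{w_i}$. Also $r\le\sigma_i/\sqrt{w_i}$. Cauchy's formula gives
$$\Big\|\sum_k\pm\,p_{l-1}(\omega_k)\gamma_k\gamma_k'\Big\|=\Big\|\frac1{2\pi}\oint p_{l-1}(V_1-V_0)\,d\zeta\Big\|\le\eta\prod_{j\le l}\frac{\sigma_{i_j}}{\sqrt{w_{i_j}}}.$$
The $l$-th term of $\mathcal S$ is thus a sum of $L^2$ expressions of the form in Lemma 1. In each, $p=T$, $E=I$, the vectors $u,v$ are columns of $Z$, and $\sum|c_{\mathbf i}|^2\le\eta^2n_*^l/(n_*-J)^{2l}$.

For large $T$ we have $(T+2J+2)n_*/(n_*-J)^2\le\theta^2$ for some $\theta=\theta(\delta)<1$. The $l$-th term then has root mean square at most $C\|Z\|_F^2\,T^{-1/2}\eta\sqrt l\,\theta^l$, which is summable in $l$.

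For the last term of (A3), use $|p_J(\omega_k)|\le\prod_j\sigma_{i_j}/\sqrt{w_{i_j}}$ and apply Lemma 1 with $l=J+1$ for each $k$. Its root mean square is at most $C\|Z\|_F^2\sqrt J\,\theta^J\sum_k|\gamma_k|^2/\omega_k$. This sum over $k$ is $\operatorname{tr}(V_0(0)+V_1(0))$. Finally, average over $Z$ using $\mathbb E\|Z\|_F^2=LT$. □

The next lemma constructs the matrix polynomial used in both Theorem 1 and Theorem 2.

**Lemma 3.** *Let Assumption 3 hold. Let $\mathcal B_1,\dots,\mathcal B_n$ be disjoint sets of at most $L$ consecutive factor indices, listed in increasing order. Let $D_i$ be the $L\times L$ diagonal matrix with entries $1/\lambda_k$, $k\in\mathcal B_i$, padded with zeros. There are real matrices $U_i$, depending only on the $\beta_k$ in these sets, with $U_i$ and $U_i^{-1}$ of order $O_p(1)$, such that*
$$Q(\zeta)=(I-\zeta U_n^{-1}D_nU_n)\cdots(I-\zeta U_1^{-1}D_1U_1)$$
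*satisfies $\beta_k'Q(\lambda_k)=0$ for every $k$ in the sets. For $k$ below all the sets, $Q(\lambda_k)$ and its inverse are $O_p(1)$. The bounds are uniform in the strengths.*

*Proof.* By absolute continuity, it suffices to prove the stochastic bounds when the $\beta_k$ are independent standard normal vectors.

Construct $U_n,U_{n-1},\dots$ in that order, and let $Q_+$ be the product of the factors built before $U_i$. For $k$ in or below $\mathcal B_i$ and $j>i$, the diagonal entries of $I-\lambda_kD_j$ lie in $[\delta/(1+\delta),1]$. So $Q_+(\lambda_k)$ and its inverse are $O_p(1)$.

Let $U_i$ have rows $\beta_k'Q_+(\lambda_k)$, $k\in\mathcal B_i$, completed by an orthonormal basis of their orthogonal complement. Given $Q_+$, the former rows are independent normal vectors whose variance matrices are bounded above and below in probability. The distance of each from the span of the others is therefore bounded away from zero in probability. Hence $U_i$ and $U_i^{-1}$ are $O_p(1)$.

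The row $\beta_k'Q_+(\lambda_k)$ is a left eigenvector of $U_i^{-1}D_iU_i$ with eigenvalue $1/\lambda_k$. This gives $\beta_k'Q(\lambda_k)=0$. The claim for $k$ below all the sets follows as for $Q_+$. □

For $r>1$ and a nondegenerate closed interval $\mathcal I\subset(0,1]$, let $h(r,\mathcal I)$ be the harmonic measure at $0$ of the circle $|\zeta-1|=r$, in the disc with $\mathcal I$ removed. This is the hitting probability of Theorem 3, and it lies in $(0,1)$.

We use two standard facts (Ransford (1995), Chapter 4). First, $h$ is continuous in $r$ and the endpoints of $\mathcal I$, and is the limit obtained from shrinking neighborhoods of $\mathcal I$. Second, the two-constants theorem holds: a holomorphic function bounded by $M_1$ on a boundary part of harmonic measure $h$, and by $M_2$ on the rest, is bounded at $0$ by $M_1^hM_2^{1-h}$.

Write $\|q\|_{\mathcal I}$ and $\|q\|_r$ for the maxima of $|q|$ on the interval and the circle. Define
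$$\mathcal E(\eta)=\inf\{\|q\|_{\mathcal I}+\eta\|q\|_r:\ q\text{ a real polynomial},\ q(0)=1\}.$$

**Lemma 4.** *With $h=h(r,\mathcal I)$, we have $\eta^h\le\mathcal E(\eta)\le\eta^{h-o(1)}$ as $\eta\to0$. Moreover, there is a real signed measure $\nu$ on $\mathcal I$, with $|\nu|(\mathcal I)\le1$, such that $\psi(\zeta)=\int\lambda(\lambda-\zeta)^{-1}d\nu(\lambda)$ satisfies*
$$|\psi(0)-\mathcal E(\eta)|\le\eta,\qquad\|\psi\|_{r'}\le\frac{(1+r)\eta}{r'-r}\quad\text{for every }r'>r .$$

*Proof.* For admissible $q$, the two-constants theorem gives
$$1\le\|q\|_{\mathcal I}^{1-h}\|q\|_r^h\le\eta^{-h}(\|q\|_{\mathcal I}+\eta\|q\|_r).$$
This is the lower bound.

By symmetry under conjugation, allowing complex coefficients does not change $\mathcal E$. The Hahn–Banach and Riesz theorems then give measures $\nu$ on $\mathcal I$ and $\nu'$ on the circle, of total variation norm at most $1$ and $\eta$, with
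$$\mathcal E(\eta)\,q(0)=\int q\,d\nu+\int q\,d\nu'$$
for all polynomials. Symmetrizing, we may take $\nu$ real. The identity extends to functions holomorphic near the closed disc. Taking $q=1$ and $q(\lambda)=\lambda/(\lambda-\zeta)$ gives the two claims about $\psi$.

Outside an $\varepsilon$-neighborhood of $\mathcal I$ we have $|\psi|\le1/\varepsilon$. Apply the two-constants theorem between this neighborhood and the circle of radius $r'$. It gives $|\psi(0)|\le C_{\varepsilon,r'}\,\eta^{h'}$, where $h'\to h$ as $\varepsilon\downarrow0$ and $r'\downarrow r$. Since $\mathcal E(\eta)\le|\psi(0)|+\eta$, the upper bound follows. □

### A.3 Consistency and Rate

**Proof of Theorem 1.** Let $F$ be the $T\times K$ matrix of factors and $\Lambda=\operatorname{diag}(\lambda_k)$. Then $G=G_\perp+F\Lambda F'$, where $G_\perp=\sum_i\sigma_i\xi_i\xi_i'$ is independent of $Y=(F,Z)$. The bounds in Steps 1–3 are uniform over models.

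*Step 1: the spectrum.* By Assumption 4.1, fewer than $T/4$ of the $\sigma_i$ exceed $b$, and the others satisfy $\sum\sigma_i^2\le Tb^2/4$. Let $G_{\rm tail}$ be the part of $G_\perp$ due to these others, and $\mu$ the sum of their $\sigma_i$.

For a unit vector $v$, Lemma 1 of Laurent and Massart (2000) bounds $|v'G_{\rm tail}v-\mu|$ by $2(x\sum\sigma_i^2)^{1/2}+2xb$ with probability at least $1-2e^{-x}$. Take $x=3T$ and a $1/4$-net of the sphere with at most $9^T$ points. With probability tending to one, $\|G_{\rm tail}-\mu I\|\le16Tb$. We work on this event, which depends only on $G_\perp$.

All eigenvalues of $G_\perp$ and $G$ are then at least $\mu-16Tb$. For $T\ge4K$, at least half are at most $\mu+16Tb$. It follows that $|\ell-\mu|\le16Tb$ and $s_ib\le\kappa_i\le3s_ib$. As $s_{i+1}=4s_i$, the coefficients defining $\hat H$ are bounded by a constant depending only on $m$.

*Step 2: the resolvent.* For $s\in[48,s_{2m}+16]$, let $P_\perp(s)=(G_\perp-\mu I+sTb\,I)^{-1}$ and
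$$\Xi(s)=Y'P_\perp(s)Y-\operatorname{tr}P_\perp(s)\begin{pmatrix}I&\beta\\\beta'&I\end{pmatrix}.$$
Both $P_\perp(s)$ and its derivative in $s$ have operator norm at most $C/(Tb)$. Given $G_\perp$, the entries of $\Xi(s)$ and its derivative are centered Gaussian quadratic forms with variance at most $C/(Tb^2)$. Integrating the derivative gives $\sup_s\|\Xi(s)\|=O_p(T^{-1/2}/b)$.

Take $s=s_i+(\mu-\ell)/(Tb)$, so that $P_i^{-1}=P_\perp(s)^{-1}+F\Lambda F'$, and put $\kappa=1/\operatorname{tr}P_\perp(s)$. The traces of $P_i$ and $P_\perp(s)$ differ by at most $K\|P_\perp(s)\|$, so $\kappa/\kappa_i=1+O(1/T)$. By the Woodbury identity,
$$\kappa Z'P_iZ=\kappa Z'P_\perp Z-\kappa Z'P_\perp F\,(\kappa\Lambda^{-1}+\kappa F'P_\perp F)^{-1}\,\kappa F'P_\perp Z .$$
Since $\kappa\Lambda^{-1}+I\ge I$, the bound on $\Xi$ gives, uniformly in $\Lambda$,
$$\hat M_i=I-\beta'\beta+\sum_k\frac{\kappa_i}{\kappa_i+\lambda_k}\beta_k\beta_k'+O_p(T^{-1/2}). \tag{A4}$$

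*Step 3: the minimization.* Let $w(\lambda)=\prod_i\kappa_i/(\kappa_i+\lambda)$. For $j\le2m$, partial fractions give
$$\Big(\frac\lambda b\Big)^jw(\lambda)=\sum_i\Big(-\frac{\kappa_i}b\Big)^j\Big(\prod_{l\ne i}\frac{\kappa_l}{\kappa_l-\kappa_i}\Big)\frac{\kappa_i}{\kappa_i+\lambda}.$$
Apply this at $\lambda=0,\lambda_1,\dots,\lambda_K$. By (A4), $\hat H=H+O_p(T^{-1/2})$, where $H$ is positive semidefinite and, for $q_0=e_1$,
$$q'Hq=1-R^2+\sum_kw(\lambda_k)\big(\beta_k'q(\lambda_k)\big)^2 . \tag{A5}$$
Choose $C_0$ so that $\|\hat H-H\|<\epsilon$ with probability at least $1-\alpha$. On that event $H<\hat H+\epsilon I<H+2\epsilon I$, which proves (i). It also gives $R^2-\hat R^2\le2\epsilon|q^*|^2$ for any feasible $q^*$ with $\beta_k'q^*(\lambda_k)=0$ for all $k$.

*Step 4: the choice of $q^*$.* Apply Lemma 3 to the sets $\{1,\dots,L\},\{L+1,\dots,2L\},\dots$, and put $q^*(\lambda)=Q(\lambda)e_1$. Its degree is at most $\lceil K/L\rceil$. By Parseval's identity,
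$$|q^*|^2\le\max_{|\zeta|=b}\|Q(\zeta)\|^2=O_p\Big(\prod_i(1+b/\lambda_{iL+1})^2\Big).$$
This proves (ii). For $L=1$, take $q^*(\lambda)=\prod_k(1-\lambda/\lambda_k)$. □

### A.4 Optimality

**Proof of Theorem 2.** Let $n$ be the number of indices $i$ in (2) for which $\lambda_{iL+1}/b\to0$. Then $\rho\asymp T^{-1/2}\prod_{i<n}(b/\lambda_{iL+1})^2$.

Suppose $n=0$. Obtain the second model by multiplying $\lambda_1$ by $1+\tau$ while keeping $\Gamma$ fixed. Then $R^2$ falls by $\beta_{11}^2\tau/(1+\tau)$. One entry of the variance of $(f_t,z_t)$ changes by $\tau$, and that matrix has smallest eigenvalue $1-\|\beta\|$. The Kullback–Leibler divergence of the samples is $O_p(T\tau^2)$, and Pinsker's inequality gives (iii).

Now suppose $n\ge1$, and put $K'=(n-1)L+1$.

*Step 1: a direction.* Apply Lemma 3 to the $n-1$ sets $\{2,\dots,L+1\},\dots,\{K'-L+1,\dots,K'\}$, with $Q=I$ if $n=1$. Define
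$$g(\zeta)=\frac{(Q(\zeta)')^{-1}Q(\lambda_1)'\beta_1}{1-\zeta/\lambda_1}.$$
Each set has exactly $L$ elements, so $g$ vanishes at infinity. Since $\det Q(\zeta)=\prod_{k=2}^{K'}(1-\zeta/\lambda_k)$, the poles of $g$ are simple. For $2\le k\le K'$, the residue at $\lambda_k$ lies in the kernel of $Q(\lambda_k)'$, which is one-dimensional and contains $\beta_k$. The residue at $\lambda_1$ is proportional to $\beta_1$. Hence, for a real vector $u$,
$$g(\zeta)=\sum_{k\le K'}\frac{u_k\beta_k}{1-\zeta/\lambda_k}.$$

We record three bounds.

- On the circle $|\zeta-\lambda_k|=\delta\lambda_k/(2+2\delta)$, every $|1-\zeta/\lambda_l|$ is bounded below, so $g=O_p(1)$. Cauchy's formula gives $u=O_p(1)$.
- The first entry of $g(0)$ is $\beta_1'Q(\lambda_1)e_1$. It is bounded away from zero in probability, because $\beta_1$ is independent of $Q$ under the normal reference law in Lemma 3.
- The largest strength in the $i$-th set is $\lambda_{iL+1}=o(b)$. So on $|\zeta|=\delta b$ we have $|g(\zeta)|=O_p(\prod_{i<n}\lambda_{iL+1}/b)$.

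*Step 2: the two blocks.* Let $A_0=\operatorname{diag}(\lambda_1,\dots,\lambda_{K'})$ and $A_1=A_0^{1/2}(I+\tau uu')A_0^{1/2}$. Let $B_0=B_1$ have rows $\sqrt{\lambda_k}\beta_k'$. The Sherman–Morrison formula gives
$$S_0(\zeta)-S_1(\zeta)=\frac{\tau\,g(\zeta)g(\zeta)'}{1+\tau u'(I-\zeta A_0^{-1})^{-1}u}.$$
Evaluating at zero gives (ii). On $|\zeta|=\delta b$ the denominator is $1+o_p(1)$, so $\|S_0-S_1\|=O_p(\tau/(\sqrt T\rho))$. Both $S_0$ and $S_1$ are $o_p(1)$ on this circle.

*Step 3: applying Lemma 2.* Keep factors $K'+1,\dots,K$ the same in both models, and reveal them by appending them to $z_t$. The pair $(XX',Z)$ is a function of the enlarged $Z$ and the Gram matrix of the remaining coordinates of $x_t$.

Whiten the enlarged $z_t$. This pads each $S_e$ with zeros and multiplies it on both sides by a common $O_p(1)$ matrix, so the orders in Step 2 are unchanged. By (A1), $\|V_1-V_0\|=O_p(\tau/(\sqrt T\rho))$ on the circle. Also $V_1(0)\le V_0(0)=O_p(1)$, because $A_1\ge A_0$ and $(1-\|\beta\|)^{-1}=O_p(1)$.

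Delete $3K'$ of the $\sigma_i$ to make room for the extra coordinates in (A2). Their variances are eigenvalues of $\Omega_0$ or $\Omega_1$, which are $o_p(b)$. Together with $A_0\le A_1\le(1+\tau|u|^2)A_0$, this gives (i). Finally, apply Lemma 2 with $\zeta_0=0$ and $r=\delta b$. By Assumption 4.2, $n_*\ge(1+\delta)T-3K\ge(1+\delta/2)T$ for large $T$. This proves (iii). □

**Proof of Proposition 1.** The Gram matrix of $x_1,\dots,x_{T+1}$ is $\mathcal W+G^\circ$. Here $\mathcal W$ is a standard Wishart matrix of dimension $p=T+1$ with $n\ge N/2$ degrees of freedom, independent of everything else.

Reversing the signs of $(f_{T+1},z_{T+1})$ preserves the joint law. It changes $G^\circ$ by a matrix $E$ with zero diagonal and $\mathbb E\|E\|_F^2\le CT\lambda_K^2$. The derivative of the Wishart log density in direction $E$ is $\frac12(n-p-1)\operatorname{tr}(E\mathcal W^{-1})$. For traceless $E$, the moment formulas of von Rosen (1988) give
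$$\mathbb E\big[\operatorname{tr}(E\mathcal W^{-1})\big]^2=\frac{2\|E\|_F^2}{(n-p)(n-p-1)(n-p-3)} .$$
So, given $E$, the laws of $\mathcal W$ and $\mathcal W+E$ are within $C\|E\|_F/\sqrt N$ in total variation.

The laws of $(\text{data},y_{T+2})$ and $(\text{data},-y_{T+2})$ are therefore within $o(1)$. It follows that $\mathbb E[y_{T+2}\mid\text{data}]\to0$ in $L^1$, and in $L^2$ because fourth moments are bounded. □

### A.5 Unrestricted Relevant Factors

Here $z_t=y_{t+1}$ and $\Sigma\le I$. Let $\pi$ be the probability measure with mass $1-R^2$ at zero and mass $(v'\gamma)^2/\lambda$ at $\lambda$ for each pair $(\lambda,v)$ in an orthonormal eigendecomposition of $\Sigma$.

Let $\hat\pi_j$ be the average of
$$z_{t_0}(x_{t_0}'x_{t_1})\cdots(x_{t_{j-1}}'x_{t_j})z_{t_j}$$
over all tuples of $j+1$ distinct dates. For a real polynomial $q(\lambda)=\sum_jq_j\lambda^j$, put $\hat\pi(q)=\sum_jq_j\hat\pi_j$.

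**Lemma 5.** *Let $N\ge T$, $r^2\ge(1+\delta)N/T$ and $\deg q\le\sqrt T$. For large $T$, the statistic $\hat\pi(q)$ has mean $\int q\,d\pi$ and standard deviation at most $C_\delta T^{-1/2}\|q\|_r$.*

*Proof.* Write $(z_t,x_t')'=\Psi^{1/2}\xi_t$ with $\xi_t\sim\mathcal N(0,I_{N+1})$. Put $v=\Psi^{1/2}e_1$ and $M=\Psi^{1/2}(I-e_1e_1')\Psi^{1/2}$. Then $|v|=1$, and the eigenvalues of $M$ are zero and those of $\Sigma$. The summand of $\hat\pi_j$ is
$$v'(I+W_{t_0})M(I+W_{t_1})\cdots M(I+W_{t_j})v .$$
By independence, its mean is $\gamma'\Sigma^{j-1}\gamma=\int\lambda^jd\pi$ for $j\ge1$, and $1$ for $j=0$.

Expand the product. The terms containing $l\ge1$ matrices $W$ have the form $v'M^{j_0}WM^{j_1}\cdots WM^{j_l}v$, where the exponents sum to $j$ and the interior ones are positive. Put
$$E_\zeta=M(\zeta I-M)^{-1},\qquad v_\zeta=(I+E_\zeta)v .$$
Expanding in powers of $1/\zeta$ shows that these terms contribute to $\hat\pi(q)$ exactly
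$$\frac1{2\pi\mathrm i}\oint q(\zeta)\operatorname*{ave}_{t_1,\dots,t_l\text{ distinct}}\big[v_\zeta'W_{t_1}E_\zeta W_{t_2}\cdots E_\zeta W_{t_l}v_\zeta\big]\frac{d\zeta}\zeta .$$

The contour may be moved to $|\zeta-1|=r$. There $\|E_\zeta\|\le\max_{0\le\lambda\le1}\lambda/(r-1+\lambda)=1/r$ and $|v_\zeta|\le2$. By Lemma 1, the average has second moment at most
$$\frac{32\,l}{T}\Big(\frac{N+1+2l}{r^2(T-l)}\Big)^{l-1}.$$
For $l\le\sqrt T+1$ and $T$ large, the ratio in parentheses is bounded by a constant below one. Take square roots, integrate using $|\zeta|\ge r-1$, and sum over $l$. □

**Proof of Theorem 3.** *Upper bound.* Fix $\sqrt c<r_0<r$ and let $\mathcal I=[a,1]$. Lemma 4 with $\eta=T^{-1/2}$ gives a polynomial with $q(0)=1$ and
$$\|q\|_{\mathcal I}+T^{-1/2}\|q\|_r\le T^{-h(r,\mathcal I)/2+o(1)} .$$
Truncate its Taylor series about $1$ at degree $\lfloor\sqrt T\rfloor$. On the disc of radius $r_0$, which contains $[0,1]$, this changes $q$ by at most $C\|q\|_r(r_0/r)^{\sqrt T}$. That is smaller than any power of $1/T$.

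Estimate $R^2$ by $1-\hat\pi(q)$. Up to the truncation error, the bias is at most $\|q\|_{\mathcal I}$. By Lemma 5 at radius $r_0$, the standard deviation is at most $CT^{-1/2}\|q\|_r$. Let $r\downarrow\sqrt c$.

*Lower bound.* Fix $1<r<r'<\sqrt c$ and a small $\varepsilon>0$. Let $\mathcal I=[a,1-\varepsilon]$, and take $\nu$ from Lemma 4 with $\eta=T^{-1/2}/\log T$. Move the mass of $\nu$ to a grid in $\mathcal I$ of spacing $T^{-3/4}$. This leaves $\psi(0)$ unchanged and alters $\psi$ by $O(T^{-3/4})$ on the circle of radius $r'$.

Let $\nu_1$ and $\nu_0$ be the positive and negative parts of the result. Let $\Omega_e$ be diagonal, with the atoms $\omega$ of $\nu_e$ as entries. Let $B_e$ have entries $(\varepsilon\omega\,\nu_e\{\omega\})^{1/2}$, and put $A_e=\Omega_e+B_eB_e'$. Complete (A2) with $\sigma_i=1$, of which there are $N-O(T^{3/4})$. Since $|B_e|^2\le\varepsilon$, both models satisfy $aI\le\Sigma\le I$.

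We have $V_1-V_0=\varepsilon\psi$. Apply Lemma 2 with center $1$ and radius $r'$, for which $n_*/T\to c/r'^2>1$. It gives $\mathrm{TV}\to0$.

By (A1), model $e$ has $R^2=V_e(0)/(1+V_e(0))$, and $V_e(0)\le\varepsilon$. The two values thus differ by at least
$$\varepsilon\psi(0)/4\ge\varepsilon\big(\eta^{h(r,\mathcal I)}-\eta\big)/4=T^{-h(r,\mathcal I)/2+o(1)} .$$
Apply Le Cam's inequality, then let $\varepsilon\downarrow0$ and $r\uparrow\sqrt c$. □

**Proof of Theorem 4.** Let $\varrho$ denote the claimed limit, and put
$$q(\lambda)=\varrho\,\mathcal C_k\Big(\frac{1+a-2\lambda}{1-a}\Big).$$
Then $q(0)=1-\varrho$ and $|q|\le\varrho$ on $[a,1]$. The conditions of the theorem imply $N/T\to\infty$.

*Upper bound.* The estimator $1-\hat\pi(q)$ has bias at most $\varrho$. By Lemma 5 with $r^2=2N/T$, its variance is $O(N^k/T^{k+1})\to0$.

*Lower bound.* The function $1_{\{0\}}-q$ takes the values $\varrho,-\varrho,\varrho,\dots$ at $k+2$ increasing points: zero and the $k+1$ Chebyshev extremal points of $[a,1]$. For $k=0$, take the points $0$ and $a$. The divided difference on these points is a signed measure $\nu$ with alternating signs that annihilates polynomials of degree at most $k$. Scale it so that $\nu\{0\}>0$ and its positive and negative parts $\nu_1,\nu_0$ are probability measures. Then
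$$\nu\{0\}=\int(1_{\{0\}}-q)\,d\nu=2\varrho .$$

Put $\pi_e=(1-\varepsilon)\nu_e+\varepsilon\delta_0$, where $\delta_0$ is a unit mass at zero. Let $A_e$ be diagonal, with the positive atoms $\lambda$ of $\pi_e$ as entries, and let $B_e$ have entries $(\lambda\pi_e\{\lambda\})^{1/2}$. These are blocks, and their $R^2$ values differ by $2(1-\varepsilon)\varrho$.

For large $|\zeta|$ we have $S_e(\zeta)=-\sum_{j\ge1}\zeta^{-j}\int\lambda^jd\pi_e$. The first $k$ moments agree, so (A1) gives $V_1-V_0=O(|\zeta|^{-k-1})$. Lemma 2 with $\sigma_i=1$, $\zeta_0=1$ and $r^2=N/(2T)$ yields
$$\mathrm{TV}\le C\,(T^{k+2}/N^{k+1})^{1/2}+o(1)\to0 .$$

It remains to return to the class $aI\le\Sigma\le I$, because the extra coordinates in (A2) have variances $\omega\in(0,1]$ that may lie below $a$. There are boundedly many, and each can be reset to one at vanishing cost, by the usual second moment calculation for an undetectable spike (compare Onatski, Moreira and Hallin (2013)).

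To see this, group one such coordinate with unit-variance coordinates, $n=\lfloor N/2\rfloor$ in all, and orient the group uniformly. This does not change its Gram matrix. For independent uniform unit vectors $v,\tilde v\in\mathbb R^n$, the likelihood ratio of the group against white noise has second moment
$$\mathbb E\big[1-(1-\omega)^2(v'\tilde v)^2\big]^{-T/2}\le\frac{\mathrm B\big(\frac12,\frac{n-1-T}2\big)}{\mathrm B\big(\frac12,\frac{n-1}2\big)}\to1,$$
where $\mathrm B$ is the beta function. The group is independent of the other coordinates and of $Z$, so the reset changes the law of $(XX',Z)$ by $o(1)$. It does not change $R^2$.

Le Cam's inequality now gives $\liminf\mathcal R_a(N,T)\ge(1-\varepsilon)\varrho$. Let $\varepsilon\downarrow0$. □
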